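# Optimal shrinkage between the Lasso and Forward Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FLASH procedure of Radchenko and James joins the Lasso to Forward Selection by letting the amount of shrinkage change from step to step. We determine how many observations this family needs in order to find all the signal variables, and a shrinkage schedule that achieves the minimum. The setting is that of equicorrelated Gaussian predictors, with $\log n=o(\log p)$ and a response that loads strongly on the common factor. The threshold is explicit and is the same as for independent predictors. It is attained by a run of fully shrunk steps followed by unshrunk steps. No schedule improves on it, and for a range of coefficient vectors no method of any kind does. When the coefficients are positive and of unequal sizes, the Lasso, the Relaxed Lasso and Forward Selection all need strictly more data. In general the gap is unbounded, and it holds against every constant level of shrinkage. Against Forward Selection it can be polynomial: some problems that FLASH solves with $n$ observations leave Forward Selection, given $n^{3/2-\xi}$, without a single signal variable.

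## 1. Introduction

Suppose that $n$ observations follow the linear model

$$Y=\sum_{j=1}^p X_j\beta_j+\sigma\varepsilon ,$$

where $p$ is much larger than $n$ and only $S$ coefficients are nonzero. The Lasso [Tibshirani (1996)], computed by LARS [Efron et al. (2004)], and Forward Selection both look for the signal variables by adding, one at a time, the predictor most correlated with the current residual. The first forms that residual from heavily shrunk coefficients, and the second from a least squares fit. Radchenko and James (2011) proposed FLASH, in which a parameter $\delta_l\in[0,1]$ sets the shrinkage at step $l$. They argued that adjusting the shrinkage *during* selection is better than either extreme. They also argued that it is better than adjusting it afterwards, as the Relaxed Lasso does [Meinshausen (2007)].

The evidence for this view is mostly numerical. Their theorem compares FLASH only with the Lasso, and it assumes very small correlations and a wide gap between the large and the small coefficients. It leaves open which schedule $\delta_1,\delta_2,\ldots$ is best, and how much data the best schedule saves.

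Much more is known about the two extremes. For independent Gaussian predictors and little noise, about $2S\log p$ observations are needed for the Lasso to recover the signed support [Wainwright (2009)], and they suffice for Forward Selection [Fletcher and Rangan (2012)]. Sequential methods can need fewer when the coefficients differ in size [Fletcher, Rangan and Goyal (2012), Joseph and Barron (2014)]. Wang (2009) and Joseph (2013) give sufficient conditions for forward methods under correlation. Su, Bogdan and Candès (2017) and Su (2018) show how early noise variables enter these paths. Khajehnejad et al. (2011) prove that one reweighting step improves on $\ell_1$ minimization for certain coefficient distributions. The two extremes are compared by Hastie, Tibshirani and Tibshirani (2020) and by Ke and Wang (2022). We know of no result that identifies an optimal FLASH schedule, or that shows one needing less data than both extremes on a standard random design.

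In this paper we settle both questions for equicorrelated Gaussian predictors, the design used in the simulations of Radchenko and James, when the response loads strongly on the common factor. The criterion is sure screening [Fan and Lv (2008)]: some model on the path should contain every signal variable. We find the sharp sample size threshold for the whole family. The optimal schedule first uses maximal shrinkage to collect noise variables that stand in for the factor, and then removes all shrinkage. From that point it selects exactly the signal variables. The Lasso, Forward Selection and every constant level of shrinkage in between can all be worse by an arbitrarily large factor, on the same problem.

Section 2 describes the setting and the schedule, and states the main results. Section 3 uses them to compare the methods, and Section 4 discusses their limits. The proofs are in the Appendix.

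## 2. Methodology

Fix a correlation $\rho\in(0,1)$ and put $\kappa^2=\rho/(1-\rho)$. Let $f,\varepsilon,W_1,\ldots,W_p$ be independent $N(0,I_n)$ vectors, and let

$$X_j=\kappa f+W_j,\qquad Y=X\beta+\theta\kappa f+\sigma\varepsilon. \tag{1}$$

The predictors have equal variances and pairwise correlation $\rho$. We do not rescale them by their sample norms. Setting $\theta=0$ gives the ordinary linear model, while $\theta\ne0$ lets the unobserved factor affect the response directly. The total loading of the response on $\kappa f$ is

$$B=\theta+\sum_j\beta_j .$$

Label the signal variables $K=\{1,\ldots,S\}$ so that $|\beta_1|\ge\cdots\ge|\beta_S|>0$. As is customary, we call $X_j^Tr$ the correlation of $X_j$ with $r$.

### 2.1. The FLASH family

We study the basic algorithm in Section 2.2 of Radchenko and James (2011), in which variables never leave the model. Start from $A_0=\varnothing$ and $r_0=o_0=Y$, and repeat the following for $l=1,\ldots,n$.

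1. Add to $A_{l-1}$ the inactive variable $j_l$ that maximizes $|X_j^Tr_{l-1}|$. Call the result $A_l$, and let $o_l$ be the least squares residual of $Y$ on $X_{A_l}$.
2. Along the segment $(1-\gamma)r_{l-1}+\gamma o_l$, find the first value $\gamma_L$ at which an inactive absolute correlation reaches the largest active one.
3. Set $\gamma_l=\gamma_L+\delta_l(1-\gamma_L)$ and $r_l=(1-\gamma_l)r_{l-1}+\gamma_lo_l$.

Ties are broken by index. The schedule $\delta_l\equiv0$ is LARS, $\delta_l\equiv1$ is Forward Selection, and $\delta_l\equiv\delta$ is global FLASH. Note that $r_l$ is always a convex combination of $o_0,\ldots,o_l$.

### 2.2. Lasso versus Forward Selection

We first describe informally why the two extremes fail. For any residual $r$, some noise variable has a correlation of about $\sqrt{2\log p}\,\|r\|$ beyond the part that all predictors share. A signal variable must beat this level to be selected. The Lasso holds every selected variable at the maximal correlation. Each signal variable it has already found therefore continues to inflate $\|r\|$, and this hides the weaker ones.

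Forward Selection has a different problem. When $|B|$ is large, $Y$ is dominated by the factor. Regression on $l$ noise variables leaves a factor-related variance of about $B^2/l$, so many of them must enter before any signal becomes visible. Forward Selection picks each one for its chance correlation with the current residual, and then fits that chance correlation in full. Once the signal forms a noticeable part of the residual, these steps begin to erase it.

### 2.3. A two stage schedule

Under maximal shrinkage the residual stays close in direction to $f$ for a long time. The variables selected during this period are chosen for their correlation with $f$, so fitting them later does little harm to the signal. This suggests the schedule

$$\delta_l=0\quad(l<l^*),\qquad \delta_l=1\quad(l\ge l^*). \tag{2}$$

It is a block schedule in the sense of Radchenko and James. It differs from the version they implement, which returns to Lasso steps after one Forward step. Writing $M=l^*S/B^2$, we require the break point to satisfy

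$$M\to\infty,\qquad M^2=o(S),\qquad Ml^*\log n=o(n). \tag{3}$$

In the setting of Theorem 1 below, such a break point exists whenever $B^2\log n=o(nS)$. If $|B|$ is of order $S$, as it is for $\theta=0$ and coefficients of one sign, then no tuning is needed. One may take

$$l^*=\Big\lceil \frac n{\log p}\,\min\Big\{\frac n{\log p},\frac{\log p}{\log n}\Big\}^{1/3}\Big\rceil .$$

### 2.4. Theoretical arguments

All limits are taken as $p\to\infty$, and $\xi$ is an arbitrarily small positive constant. We assume throughout that, for some constant $C$,

$$S\to\infty,\qquad n\ge (S\log p)/C,\qquad \log n=o(\log p),$$

$$1\le|\beta_j|\le C\quad(j\in K),\qquad S/C\le\sigma^2\le CS .$$

The second line fixes the scale of the coefficients and keeps the signal to noise ratio $\|\beta\|^2/\sigma^2$ bounded above and below. Define

$$T_i=\sigma^2+\sum_{j=i}^S\beta_j^2,\qquad N_{\rm FL}=\max_{i\le S}\frac{T_i}{\beta_i^2},\qquad N_{\rm L}=S+\frac{\sigma^2}{\beta_S^2}.$$

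Both $N_{\rm FL}$ and $N_{\rm L}$ are of order $S$, and $N_{\rm FL}\le N_{\rm L}$. The quantity $N_{\rm FL}$ is familiar from independent designs. It is essentially the inverse signal to interference and noise ratio of Fletcher, Rangan and Goyal (2012).

We begin with the competing methods. A Lasso model is the support of a Lasso solution for any value of the penalty. The Relaxed Lasso uses the same models.

**Claim 1.** *With probability tending to one, every Lasso or LARS model contains at most $(1+o(1))\,n/(2\log p)$ signal variables. If $n\le(2-\xi)N_{\rm L}\log p$, then with probability tending to one none of these models contains $K$.*

**Claim 2.** *(a) If $n\le(1-\xi)|B/\beta_1|\log p$, then with probability tending to one Forward Selection selects no signal variable in any of its $n$ steps.*

*(b) Suppose that $|B|\ge S/C$. There is a constant $c>0$, depending only on $C$ and $\rho$, such that if $n\le(2+c)N_{\rm FL}\log p$, then with probability tending to one no Forward Selection model contains $K$.*

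**Claim 3.** *Fix $\delta\in(0,1]$ and a schedule with $\delta_l\ge\delta$ for all $l$. There is a constant $c>0$, depending only on $\delta$, $C$ and $\rho$, such that if $n\le c|B|\log p$, then with probability tending to one FLASH selects no signal variable in its first $n/2$ steps.*

Our main result shows that schedule (2) avoids all of these losses.

**Theorem 1.** *Suppose that $|B|\ge S/C$, that $l^*$ satisfies (3), and that*

$$(2+\xi)N_{\rm FL}\log p\le n=O(S\log p).$$

*Then, with probability tending to one, the variables selected by schedule (2) at steps $l^*+1,\ldots,l^*+S$ are exactly the signal variables. Each enters with a correlation of the correct sign, and the estimate after step $l^*+S$ satisfies $\|\hat\beta-\beta\|^2=o(S)$.*

Discarding the first $l^*$ variables therefore recovers the signed support. It is not necessary to know $S$. The proof shows that one may end the second stage as soon as $\max_j|X_j^Tr_l|/\|r_l\|$ falls below $\sqrt{(2+\xi/2)\log p}$. The threshold involves neither $\rho$ nor $B$, and it cannot be lowered.

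**Theorem 2.** *Suppose that $n\le(2-\xi)N_{\rm FL}\log p$.*

*(a) Take any nonrandom collection of $p^{o(1)}$ schedules, which may depend on $\beta$, $\theta$, $\rho$ and $\sigma$. With probability tending to one, none of them produces a model containing $K$.*

*(b) If $N_{\rm FL}=(1+o(1))\sigma^2/\beta_S^2$, then no method whatever can return at most $n$ variables that contain $K$ with probability tending to one, uniformly over the positions of the signal variables.*

Part (a) covers, in particular, any data-driven choice from a grid of schedules.

## 3. Comparison of the methods

In the ordinary linear model, FLASH is strictly better than both extremes as soon as the coefficients share a sign and are not all of essentially the same size.

**Corollary 1.** *Suppose that $\theta=0$, that the nonzero coefficients have a common sign, and that $|\beta_{\lceil\xi S\rceil}|\ge(1+\xi)|\beta_{\lfloor(1-\xi)S\rfloor}|$. There is a constant $c>0$ such that for $n=\lceil(2+c)N_{\rm FL}\log p\rceil$, with probability tending to one, the conclusion of Theorem 1 holds while no Lasso, Relaxed Lasso, LARS or Forward Selection model contains $K$.*

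To see this, note that $S\le|B|\le CS$, so Theorem 1 and Claim 2(b) apply. For $i>\lceil\xi S\rceil$ we have $T_i/\beta_i^2\le N_{\rm L}-\xi S$. For the remaining $i$ we have $T_i/\beta_i^2\le N_{\rm L}-\xi S\{1-(1+\xi)^{-2}\}$. Hence $N_{\rm L}/N_{\rm FL}$ is bounded away from one, and Claim 1 applies.

The gap can be arbitrarily large. Fix $s>2$ and take

$$\sigma^2=S/s,\qquad \beta_i^2=(1+1/\sigma^2)^{S-i}. \tag{4}$$

This is the geometric profile used in superposition coding [Joseph and Barron (2014)], and its signal to noise ratio tends to $e^s-1$. Summing the series gives $T_i/\beta_i^2=\sigma^2+1$ for every $i$. Thus Theorem 2(b) applies, and $N_{\rm L}/N_{\rm FL}\to1+s$. The results of Section 2.4 now give the following.

**Corollary 2.** *Under (4), let $n=\lceil(2+\xi)N_{\rm FL}\log p\rceil$, and choose $\theta$ so that $|B|/S\to\infty$ and $B^2\log n=o(nS)$. Then, with probability tending to one:*

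1. *Schedule (2), with $l^*$ as in (3), finds every signal variable and has squared error $o(S)$.*
2. *Every Lasso, Relaxed Lasso or LARS model contains at most a fraction $(1+\xi)/s$ of the signal variables.*
3. *Forward Selection selects no signal variable. Neither does global FLASH, for any fixed $\delta>0$, in its first $n/2$ steps.*

So FLASH is consistent at essentially the smallest sample size at which any method can find $K$, while each competitor has squared error of order at least $S$.

For a polynomial gap, take $S=\lceil\log\log p\rceil$ and $|B|=(\log p)^{1/2-\xi/2}$. Theorem 1 applies with $n=(\log p)^{1+o(1)}$ observations. By Claim 2(a), Forward Selection finds no signal variable even with $n^{3/2-\xi}$ observations.

Correlation is essential to the advantage over Forward Selection. The proofs of Claim 1 and Theorem 2 remain valid for $\rho=0$. In that case the second stage of the proof of Theorem 1, with the first stage omitted, shows that Forward Selection already attains the threshold.

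## 4. Discussion

Shrinkage during selection has two effects. It keeps selected signal variables in the residual, which is harmful. It also keeps the residual from adapting to selected noise variables, which is helpful. The best schedule therefore shrinks while the entering variables are proxies, and stops shrinking when they are not. No constant level of shrinkage does both, and no refit can restore a variable that was never selected. This supports the main contention of Radchenko and James.

An analyst who knows that a factor is present can estimate and remove it before selecting variables [Fan, Ke and Wang (2020), Ćevid, Bühlmann and Meinshausen (2020)]. We do not claim to improve on that strategy. Theorem 1 says that FLASH reaches the factor-free threshold through its choice of shrinkage alone.

The results have clear limits. They concern one Gaussian factor and $\log n=o(\log p)$. Theorem 1 needs $|B|$ to be at least of order $S$, which excludes mean zero coefficients with $\theta=0$, as used in the original simulations. Apart from the Lasso itself, we have not analyzed the zero crossing modification of FLASH. The claims are lower bounds, and we have not determined the exact threshold for Forward Selection. Several factors and generalized linear models remain open.

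## Appendix A: Two preliminary lemmas

Write

$$L=\log p,\quad \alpha=\sqrt{2L},\quad \alpha_\pm=\sqrt{2L\pm6\log n},\quad \mu=\alpha/\sqrt n,\quad T=T_1,\quad e=W\beta+\sigma\varepsilon .$$

Then $Y=\kappa Bf+e$, $\alpha_\pm\sim\alpha$, $\mu\to0$ and $S=o(n)$. For a nonzero $x\in\mathbb R^n$ let $\hat x=x/\|x\|$. We work on events whose probability tends to one. On these events all $o(\cdot)$ and $O(\cdot)$ terms are uniform over steps and variables.

We use the following standard bound [Davidson and Szarek (2001)]. With probability at least $1-2e^{-t^2/2}$, all singular values of an $m\times k$ standard Gaussian matrix, $k\le m$, lie within $\sqrt k+t$ of $\sqrt m$.

**Lemma 1.** *With probability tending to one:*

*(i) All singular values of $[W_K,\varepsilon,f]$ are $(1+o(1))\sqrt n$. Also $\max_j\|W_j\|\le2\sqrt n$ and $\max_{i\ne j}|W_i^TW_j|=o(n)$.*

*(ii) For every unit vector $u$, more than $n$ noise variables satisfy $W_j^Tu\ge\alpha_-$.*

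*Proof.* Part (i) follows from the bound above, a union bound over pairs, and $L=o(n)$.

For (ii), take an $n^{-2}$-net of the sphere with at most $(3n^2)^n$ points. At a net point $u$, the number of noise variables with $W_j^Tu\ge\alpha_-+2n^{-3/2}$ is binomial. Its mean is at least a constant times $n^3/\sqrt L$, which eventually exceeds $n^2$. The count is below $n^2/2$ with probability at most $e^{-n^2/8}$. A union bound over the net, together with $\|W_j\|\le2\sqrt n$, completes the proof. ∎

Call $j$ *leading* at $r\neq0$ if at most $n$ variables have a larger absolute correlation with $r$. Apply (ii) to $u=\pm\hat r$, using the sign of $f^Tr$. It follows that a leading variable satisfies

$$|X_j^Tr|\ge\kappa|f^Tr|+\alpha_-\|r\|,\qquad\text{and hence}\qquad |W_j^T\hat r|\ge\alpha_- . \tag{5}$$

For $1\le l<n$, the *points of step $l$* are the vectors on the segment from $r_{l-1}$ to $r_l$. The only point of step $0$ is $Y$. A point of step $l$ has norm at least $\|o_l\|$, which is almost surely positive.

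A variable is *touched* at step $l$ if it is $j_{l+1}$, or if $l\ge1$, $\delta_l<1$ and it determines $\gamma_L$. In either case it is leading at a point of step $l$. A variable is *fresh* at step $l$ if it was not touched at an earlier step. When every $\delta_l$ is $0$ or $1$, fresh simply means outside $A_l$. Let $E_0={\rm span}(f,Y)$ and $E_l={\rm span}(f,r_{l-1},o_l)$.

The next lemma uses a column deletion argument of the kind found in Tropp and Gilbert (2007).

**Lemma 2.** *Fix a schedule. With probability tending to one, for every $l<n$, every $j$ that is fresh at step $l$ and every unit vector $u\in E_l$,*

$$|W_j^Tu|\le\alpha_+\qquad\text{if } j\notin K, \tag{6}$$

$$W_j^Tu=\beta_j\,\varepsilon^Tu/\sigma+o(\alpha)\qquad\text{if } j\in K. \tag{7}$$

*Relation (7) holds simultaneously for $p^{o(1)}$ schedules. It also holds with $u=\hat r$ for the residual $r$ of every Lasso solution with positive penalty and $\hat\beta_j=0$.*

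*Proof.* Let $Z_j=W_j-(\beta_j/\sigma)\varepsilon$. Its entries are independent $N(0,1+o(1))$, with variance exactly one if $j\notin K$. It is uncorrelated with, and so independent of, $(Y,f,(W_i)_{i\ne j})$.

Run the algorithm without column $j$. The resulting spaces $E_l$ are independent of $Z_j$, and they agree with those of the full run while $j$ is fresh. They have dimension at most three, and $P(\chi^2_3>t)=O(\sqrt t\,e^{-t/2})$. A union bound with $t=\alpha_+^2$ gives (6). For $H$ schedules, a union bound with $t=6\log(nH)=o(L)$ gives (7).

Now consider the Lasso without column $j$, with criterion $\frac12\|Y-Xb\|^2+\lambda\|b\|_1$. Its residual is $\lambda\nu_{1/\lambda}$, where $\nu_t$ is the projection of $tY$ onto $\{\nu:|X_i^T\nu|\le1,\ i\ne j\}$. For $t>s$ the projection inequalities give

$$(Y-\nu_t/t)^T(\nu_t-\nu_s)\ge0\ge(Y-\nu_s/s)^T(\nu_t-\nu_s).$$

Subtracting shows that $\nu_s^T(\nu_t-\nu_s)\ge0$, and so

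$$\|\nu_t-\nu_s\|^2\le\|\nu_t\|^2-\|\nu_s\|^2 .$$

By Lemma 1, either $\hat\nu_t=\hat Y$ or $1/n\le\|\nu_t\|\le1$. Split $[n^{-2},1]$ into $O(n\log n)$ intervals whose endpoints have ratio at most $1+1/n$. Choose one $\nu_t$ for each interval visited by $\|\nu_t\|^2$. Together with $\hat Y$, this gives $O(n\log n)$ directions that are independent of $Z_j$ and approximate every $\hat\nu_t$ to within $2/\sqrt n$. A union bound yields $\max_{j\in K}\sup_t|Z_j^T\hat\nu_t|=O(\sqrt{\log n})$. Finally, if $\hat\beta_j=0$, then the Lasso residuals with and without column $j$ coincide. ∎

## Appendix B: Proofs of Claim 1 and Theorem 2

By Lemma 1(i), every unit vector $u$ satisfies

$$\sum_{j\in K}(W_j^Tu)^2+(\varepsilon^Tu)^2\le(1+o(1))n. \tag{8}$$

**Proof of Claim 1.** All the variables in a Lasso model are leading at its residual. All the variables in the LARS model $A_l$ are leading at $r_{l-1}$. The first statement therefore follows from (5) and (8).

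The Lasso solution is almost surely unique and continuous in the penalty [Tibshirani (2013)]. Suppose that variable $S$ enters the Lasso or LARS path, and let $r$ be the residual at its first entry. There its coefficient is zero and it is leading. By (5) and (7),

$$|\varepsilon^T\hat r|\ge(1-o(1))\,\alpha\sigma/|\beta_S| .$$

Every other signal variable is either leading or satisfies (7). In both cases $|W_j^T\hat r|\ge(1-o(1))\alpha$. Then (8) gives $n\ge(2-o(1))N_{\rm L}L$, a contradiction. ∎

**Proof of Theorem 2.** (a) Let $i$ attain the maximum in $N_{\rm FL}$. Suppose that some schedule touches a variable in $\{i,\ldots,S\}$. Consider the first step at which this happens, and let $r$ be a point of that step where the variable is leading. All of $i,\ldots,S$ are fresh, so (7) holds for each of them.

Put $\Gamma=\varepsilon^T\hat r/\sigma$. By (5), $|\Gamma|\ge(1-o(1))\alpha/|\beta_i|$. By (8),

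$$n\ge(1-o(1))\,\Gamma^2T_i\ge(2-o(1))N_{\rm FL}L ,$$

a contradiction.

(b) This is a standard information bound; compare Fletcher, Rangan and Goyal (2009). Fix the positions of the first $S-1$ coefficients, and let the position $J$ of the last be uniform over the rest. Reveal $f$ and all parameters except $J$. The data reduce to $W$ and $\beta_SW_J+\sigma\varepsilon$. Their mutual information with $J$ is at most

$$\tfrac n2\log(1+\beta_S^2/\sigma^2)\le(1-\xi/2+o(1))L .$$

By Fano's inequality for lists, a set of at most $n$ variables contains $J$ with probability at most

$$\frac{(1-\xi/2+o(1))L+\log2}{\log\{(p-S+1)/n\}}=1-\xi/2+o(1).\qquad∎$$

## Appendix C: Proof of Theorem 1

Replacing $Y$ by $-Y$ if necessary, assume that $B>0$. Note that $l^*/S\to\infty$ and $\|e\|=O(\sqrt{nS})=o(B\sqrt n)$. By (3) we can choose $D$ such that

$$\log n+LS/B^2=o(D),\qquad D=o(L),\qquad Ml^*D=o(n).$$

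Here we used $Ml^*\cdot LS/B^2=M^2L=o(n)$. Put $\Delta=D/\alpha_+$, so that $\alpha_+-\alpha_-=o(\Delta)$.

Write $W_j=z_j\hat f+V_j$ with $V_j\perp f$, and let a tilde denote projection onto $f^\perp$. Define the candidate set

$$\mathcal C=\{j\notin K:\ z_j\ge\alpha_+-\Delta\}.$$

Its expected size is at most $p\exp\{-(\alpha_+-\Delta)^2/2\}\le e^D/n^3$, so we may assume that $|\mathcal C|\le e^D$. By (6), $z_j\le\alpha_+$ for all $j\notin K$.

Given $f$ and the $z_j$, the vectors $V_j$ and $\tilde\varepsilon$ are independent standard Gaussians in $f^\perp$. There are at most $(1+e^D)^{l^*}$ sets $A\subset\mathcal C$ with $|A|\le l^*$. A union bound shows that, for all of them,

$$\text{the singular values of }[V_A,V_K,\tilde\varepsilon]/\sqrt n\text{ lie in }[1-\eta,1+\eta],\qquad \eta=O\big(\sqrt{l^*D/n}\big). \tag{9}$$

Note that $M\eta^2\to0$.

### The first stage

We show by induction that the first $l^*$ selected variables lie in $\mathcal C$ and enter with positive correlation. Suppose this holds for $A=A_l$, where $0\le l<l^*$. Let $r=Y-X_Ab$ be a point of step $l$ with $\phi=\hat f^Tr\ge0$.

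*The coefficients.* We claim that

$$\|b\|=O\big(\eta\sqrt S+\sqrt l\,\phi\Delta/n\big). \tag{10}$$

There is nothing to prove for $l=0$. Otherwise the active correlations share a positive value $\lambda$, and the active variables are leading. So $W_i^Tr$ takes a common value $t$ on $A$, and $t\ge\alpha_-\phi$ by (5). Hence

$$V_A^Tr=\psi\mathbf 1+\phi d,\qquad \psi=t-\alpha_+\phi\ge-\phi\Delta,\qquad d_i=\alpha_+-z_i\in[0,\Delta].$$

Let $Q=(V_A^TV_A)^{-1}$. Since $\tilde r=\tilde e-V_Ab$,

$$b=Q(V_A^T\tilde e-\phi d)-\psi Q\mathbf 1 .$$

By (9), $\|V_A^T\tilde e\|=O(\eta n\sqrt S)$ and the eigenvalues of $Q$ are $(1+o(1))/n$. The first term therefore obeys the bound in (10). So does the second if $\psi\le0$.

Suppose that $\psi>0$. The concave function $x\mapsto x^T(Y-x)$ vanishes at $o_0,\ldots,o_l$, and $r$ is a convex combination of these vectors. Thus $\lambda\mathbf 1^Tb=r^T(Y-r)\ge0$, which gives

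$$\psi\,\mathbf 1^TQ\mathbf 1\le\sqrt l\,\|Q(V_A^T\tilde e-\phi d)\| .$$

The norm of the second term is then at most $1+o(1)$ times that of the first. This proves (10).

*The direction of the residual.* We have $\hat f^TY=(1+o(1))\kappa B\sqrt n$, and $|\hat f^TX_i|\le2\kappa\sqrt n$ for $i\in A$. Also $\eta\sqrt{l^*S}=\eta\sqrt M\,B=o(B)$. So (10) yields

$$\phi\ge(1-o(1))\kappa B\sqrt n-O(l^*\phi\Delta/\sqrt n).$$

It follows that $\phi>0$ and

$$\frac1\phi=O\Big(\frac{1+l^*\Delta/\sqrt n}{B\sqrt n}\Big).$$

Since $\phi$ is initially positive and varies continuously along the path, this bound holds at every point of step $l$.

Now take $r=r_l$ and put $x=\tilde r/\phi$. By (9) and (10), $\|\tilde r\|=O(\sqrt{nS}+\phi\Delta\sqrt{l^*/n})$. Therefore

$$\alpha_+^2\|x\|^2=O\big(LS/B^2+MD^2l^*/n\big)=o(D). \tag{11}$$

In particular, $\|x\|=o(1)$.

*The next variable.* By Lemma 1(i) and (11), $\varepsilon^T\hat r=o(\sqrt n)=o(\sigma\alpha)$. Then (7) and (5) show that $j=j_{l+1}$ is a noise variable. By (6), $|W_j^Tr|\le\alpha_+\|r\|=o(f^Tr)$, so its correlation is positive. Now (5) gives

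$$z_j+V_j^Tx\ge\alpha_- .$$

Both $f$ and $x$ lie in $E_l$, so (6) gives $z_j^2+(V_j^T\hat x)^2\le\alpha_+^2$. With $d_j=\alpha_+-z_j\ge0$, this implies

$$V_j^Tx\le\|x\|\sqrt{2\alpha_+d_j}\le d_j/2+\alpha_+\|x\|^2 .$$

Combining the last two displays with (11),

$$d_j/2\le\alpha_+-\alpha_-+\alpha_+\|x\|^2=o(\Delta).$$

Hence $j\in\mathcal C$, and the induction is complete.

### The second stage

Let $A^*=A_{l^*}$. Suppose that $A_l=A^*\cup(K\setminus R)$ for some $R\subset K$, and write $o=o_l=r_l$ and $T_R=\sigma^2+\|\beta_R\|^2$.

Consider the fit that uses the true coefficients on $K\setminus R$ and a common coefficient $t$ on $A^*$, with $t$ chosen to make the residual orthogonal to $f$. We have

$$\hat f^T(Y-X_{K\setminus R}\beta_{K\setminus R})=O(B\sqrt n),\qquad \hat f^TX_i\ge\kappa\|f\|\quad(i\in A^*).$$

So $t=O(B/l^*)$ and $l^*t^2=O(S/M)=o(S)$. By (9), the residual sum of squares of this fit is at most $(1+o(1))nT_R$.

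Let $h$ be the error of the least squares coefficients on $A_l$. Again by (9), $\|o\|^2\ge(1-o(1))n(T_R+\|h\|^2)$. Comparing the two bounds gives

$$\|o\|^2=(1+o(1))nT_R,\qquad\|h\|^2=o(S). \tag{12}$$

The coefficient of $\tilde\varepsilon$ in $\tilde o$ is $\sigma$. So (9) and Lemma 1(i) give $\varepsilon^To=(1+o(1))\sigma n$. Summing the normal equations $X_i^To=0$ over $A^*$ gives

$$\kappa|f^To|\le\|V_{A^*}\mathbf 1\|\,\|o\|/l^*=O\big(n\sqrt{S/l^*}\big)=o(n).$$

Since $\alpha\|o\|=O(n)$, relations (7) and (6) become

$$X_j^To=n\beta_j+o(n)\quad(j\in R),\qquad |X_j^To|\le\sqrt{2nLT_R}+o(n)\quad(j\notin K).$$

If $R$ is nonempty, let $i$ be its smallest index. Then $T_R\le T_i\le N_{\rm FL}\beta_i^2$, so

$$\sqrt{2nLT_R}\le n|\beta_i|\big/\sqrt{1+\xi/2}.$$

The next variable therefore belongs to $R$, and its correlation has the sign of its coefficient. After $S$ such steps $R$ is empty, and (12) gives the error bound.

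The same displays justify the stopping rule. The ratio $\max_j|X_j^To|/\|o\|$ is at least $(1-o(1))\sqrt{(2+\xi)L}$ while $R$ is nonempty, and at most $(1+o(1))\sqrt{2L}$ once $R$ is empty. ∎

## Appendix D: Proofs of Claims 2 and 3

We track the least squares residuals by an adaptive form of Bartlett's decomposition. Sequential Gaussian conditioning of this kind is used by Bayati and Montanari (2011), Bolthausen (2014) and Joseph and Barron (2014). Fletcher and Rangan (2012) exploit the martingale structure of the correlations.

Let $G=[W,f,\varepsilon]$, and write $Y=Ga_0$ and $X_j=Ga_j$ with nonrandom $a_j\in\mathbb R^{p+2}$. Fix a schedule. Apply Gram–Schmidt to $Y,X_{j_1},X_{j_2},\ldots$ to get $u_0,u_1,\ldots$, and to $a_0,a_{j_1},a_{j_2},\ldots$ to get $q_0,q_1,\ldots$. Put $\chi_m=u_m^TGq_m$ and $k_m=a_{j_m}^Tq_m$, so that $X_{j_m}^Tu_m=k_m\chi_m$.

The vector $\pi_l=o_l/\|o_l\|^2$ is the unique element of ${\rm span}(u_0,\ldots,u_l)$ with $Y^T\pi_l=1$ and $X_{A_l}^T\pi_l=0$. Hence

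$$\pi_l=\sum_{m=0}^lw_mu_m,\qquad w_0=\frac1{\|Y\|},\qquad w_m=-\frac{X_{j_m}^T\pi_{m-1}}{k_m\chi_m}. \tag{13}$$

Let $v_l=\sum_{m\le l}w_m^2=\|o_l\|^{-2}$.

**Lemma 3.** *Each $\chi_m^2$ is chi-squared with $n-m$ degrees of freedom. With probability tending to one, for all $l<n$,*

$$\Big\|G^T\pi_l-\sum_{m\le l}w_m\chi_mq_m\Big\|_\infty\le10\sqrt{v_lL}.$$

*Proof.* Reveal $Gq_0,\,G^Tu_0,\,Gq_1,\,G^Tu_1,\ldots$ in this order. Suppose that, given everything up to $G^Tu_{m-1}$, the compression of $G$ to the orthogonal complements of $q_0,\ldots,q_{m-1}$ and $u_0,\ldots,u_{m-1}$ is standard Gaussian.

The revealed vectors determine all correlations at the points of step $m-1$, and so they determine $j_m$ and $q_m$. The part of $Gq_m$ orthogonal to $u_0,\ldots,u_{m-1}$ is $\chi_mu_m$, and it is standard Gaussian in dimension $n-m$. Given also $Gq_m$, which determines $u_m$ and $w_m$, we have

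$$G^Tu_m=\chi_mq_m+g_m,$$

where $g_m$ is standard Gaussian in the orthogonal complement of $q_0,\ldots,q_m$. The remaining compression of $G$ is independent of $g_m$ and is again standard Gaussian. This completes the induction.

It remains to bound each coordinate of $\sum w_mg_m$. Divide the steps into epochs, starting a new one whenever $v_m$ exceeds twice its value at the start of the current epoch. This is decided before $g_m$ is revealed. In an epoch with starting value $v$ we have $\sum w_m^2\le2v$. By the exponential maximal inequality, the partial sums within the epoch exceed $2\sqrt{2vL}$ in absolute value with probability at most $2p^{-2}$. Take a union bound over at most $n$ epochs and $p+2$ coordinates. Summing the geometric series over epochs gives the bound $2\sqrt{2v_lL}/(1-2^{-1/2})\le10\sqrt{v_lL}$. ∎

We may assume that $\chi_m=\sqrt{n-m}+o(\sqrt n)$ for all $m<n$. Let $\zeta_m$ be the absolute value of the last coordinate of $q_m$, divided by $\sigma$. Since $\sigma\to\infty$, Lemma 3 gives

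$$\frac{|\varepsilon^T\hat o_l|}{\sigma}\le(1+o(1))\sqrt{\frac n{v_l}}\;\sum_{m\le l}|w_m|\zeta_m+o(\alpha). \tag{14}$$

Let $\omega_l$ be the distance from $a_0$ to ${\rm span}\{a_j:j\in A_l\}$. The last coordinate is $\sigma$ for $a_0$ and zero for every other $a_j$. Hence

$$\sum_{m\le l}\zeta_m^2=\omega_l^{-2},\qquad \omega_l^2\ge\sigma^2+\sum_{j\notin A_l}\beta_j^2. \tag{15}$$

Suppose that $A_l$ contains only noise variables. A direct minimization then gives, for $m\le l$,

$$\omega_m^{-2}=J(m+\kappa^{-2}),\qquad\text{where } J(x)=\frac x{Tx+B^2}. \tag{16}$$

In the same way, $1\le k_m^2\le1+1/(m-1+\kappa^{-2})$ for $1\le m\le l$. The function $J$ is concave with $J'\le B^{-2}$. Thus $\zeta_0\le1/(\kappa|B|)$ and $1/|B|\ge\zeta_1\ge\cdots\ge\zeta_l$.

Fix a sequence $m_0\to\infty$ with $m_0=o(S)$.

**Proof of Claim 2(a).** Suppose that $A_l$ contains only noise variables. By Cauchy–Schwarz and (16), the terms $m\le m_0$ contribute $O(\sqrt{nm_0}/|B|)=o(n/(\alpha|B|))$ to (14).

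For $m>m_0$, (5) and (13) give $|w_m|\ge(1-o(1))\mu\sqrt{v_{m-1}}$. Because $\mu\to0$, this implies $|w_m|\ge(1-o(1))\mu\sqrt{v_m}$. Therefore

$$\sum_{m_0<m\le l}|w_m|\le\frac{1+o(1)}\mu\sum_{m\le l}\frac{w_m^2}{\sqrt{v_m}}\le\frac{(2+o(1))\sqrt{v_l}}\mu .$$

By (14) and (7), every signal variable satisfies

$$|W_j^T\hat o_l|\le\frac{(2+o(1))\,n|\beta_1|}{\alpha|B|}+o(\alpha)\le(1-\xi+o(1))\alpha .$$

By (5), the next variable is again a noise variable. ∎

**Proof of Claim 2(b).** We take $c\le1$, so that $\mu^2$ is of order $1/S$. Part (a) applies when $|B|/S$ exceeds a large constant, so we may assume that $|B|$ is of order $S$. Let $l_0=\lfloor t_0S\rfloor$ for a small constant $t_0>0$.

If $l\le l_0$ and $A_l$ contains only noise variables, then (14), (16) and Cauchy–Schwarz give $|\varepsilon^T\hat o_l|/\sigma=O(\sqrt{t_0}\,\alpha)$. For small $t_0$, (7) and (5) show by induction that the first $l_0+1$ selections are noise variables. By (7) we also have, for $l\le l_0$,

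$$|e^T\hat o_l|=O(\sqrt{t_0}\,S\alpha)\le|B|\alpha/3 .$$

Put $y_l=|B|\alpha\sqrt{v_l}$. The identity $Y^T\pi_l=1$ now gives $|\kappa Bf^T\pi_l-1|\le y_l/3$. Combining this with (5) and (6),

$$1+y_{m-1}/2\le|B|\,|X_{j_m}^T\pi_{m-1}|\le1+2y_{m-1}\qquad(1\le m\le l_0).$$

Let $\bar w_m=|B|\sqrt n\,|w_m|$. By (13),

$$\bar w_m\le(1+o(1))(1+2y_{m-1})\quad(1\le m\le l_0),$$

$$\bar w_m\ge(1-o(1))(1+y_{m-1}/2)\quad(m_0<m\le l_0).$$

Moreover $y_0^2=O(\mu^2)$ and $y_m^2-y_{m-1}^2=\mu^2\bar w_m^2$. For small $t_0$, induction gives

$$(1-o(1))\mu^2(m-m_0)\le y_m^2\le y_0^2+10\mu^2m\le1\qquad(m\le l_0).$$

So $y_m$ is of order $\sqrt{m/S}$ for $2m_0\le m\le l_0$. It follows that there are constants $t_1\in(0,t_0/4)$ and $c_1>0$ such that

$$|w_{m'}|\ge(1+c_1)|w_m|\qquad\text{for } m\in[t_1S,2t_1S],\quad m'\in[l_0-t_1S,l_0].$$

For the same indices, (16) gives $\zeta_m\ge\zeta_{m'}\ge c_2/S$. Hence the squared distance from $(\zeta_m,\zeta_{m'})$ to the line spanned by $(|w_m|,|w_{m'}|)$ is at least $c_3/S^2$. Summing over $\lfloor t_1S\rfloor$ disjoint pairs shows that, for every $l\ge l_0$,

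$$\frac1{v_l}\Big(\sum_{m\le l}|w_m|\zeta_m\Big)^2=\sum_{m\le l}\zeta_m^2-\min_t\sum_{m\le l}(\zeta_m-t|w_m|)^2\le\omega_l^{-2}-\frac{c_4}S .$$

Let $i$ attain the maximum in $N_{\rm FL}$, and set $c=\min(1/2,c_4/C)$. Until one of $i,\ldots,S$ is selected, (15) bounds the right side by $(1-c)/T_i$. By (14) and (7), each of these variables then satisfies

$$(W_j^T\hat o_l)^2\le(1-c)\,n/N_{\rm FL}+o(L)\le(2-c)L+o(L)<\alpha_-^2 .$$

By (5), none of them is ever selected. ∎

**Proof of Claim 3.** Constants may now depend on $\delta$. Suppose that $l\le n/2$ and that every signal variable is fresh at step $l$.

*The least squares residuals shrink slowly.* Let $m\le l$. Coordinate $j_m$ of $q_0,\ldots,q_{m-1}$ is zero, so Lemma 3 gives $W_{j_m}^T\hat o_{m-1}=O(\alpha)$. For $m\ge2$, averaging the normal equations and using Lemma 1(i) gives

$$(\kappa f^T\hat o_{m-1})^2\le\Big\|\frac1{m-1}\sum_{i\in A_{m-1}}W_i\Big\|^2\le\frac{4n}{m-1}+o(n).$$

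By (13), $v_m/v_{m-1}\le1+O(1/m)+o(1)$, and this also holds for $m=1$. Therefore $\|o_m\|=O((1-\delta/2)^{m-l}\|o_l\|)$.

Any point $r$ of step $l$ is a convex combination $\sum_{m\le l} t_mo_m$ with $t_m\le(1-\delta)^{l-1-m}$ for $m<l$. Hence

$$\|o_l\|\le\|r\|\le\sum_{m\le l}t_m\|o_m\|=O(\|o_l\|). \tag{17}$$

*They shrink at least geometrically.* The vector $r_{m-1}-o_m$ is the projection of $r_{m-1}$ onto the span of $X_{A_m}$. By (5), its squared norm is at least a constant times $\mu^2\|r_{m-1}\|^2$. Since $\gamma_m\ge\delta$, we get $\|r_m\|^2\le(1-c_5\mu^2)\|r_{m-1}\|^2$. Together with (17), this gives

$$v_m/v_l=O\big(e^{-c_5\mu^2(l-m)}\big).$$

Apply Cauchy–Schwarz on blocks of $\lceil\mu^{-2}\rceil$ steps, counted backwards from $l$. The result is $\sum_{m\le l}|w_m|=O(\sqrt{v_l}/\mu)$. Since $\zeta_m=O(1/|B|)$, (14) gives

$$|\varepsilon^T\hat o_l|/\sigma=O\big(n/(\alpha|B|)\big)+o(\alpha).$$

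The same bound holds for $o_0,\ldots,o_{l-1}$, and so by (17) it holds for every point of step $l$. If $n\le c|B|L$ with $c$ small, then (7) and (5) show that no signal variable is touched at step $l$. The claim follows by induction. ∎
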